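# Compactly Lipschitzian Homeomorphisms and the Lipschitz Structure of Nonseparable $L^p$-Spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** – Let $1\le p<\infty$ and let $\Gamma$ be uncountable. We construct a bi-Lipschitz bijection of $L^p(\{0,1\}^\Gamma)$ onto $\ell^p(\Gamma)\oplus L^p(\{0,1\}^\Gamma)$ which is Gâteaux differentiable and compactly lipschitzian at every point. For $p\ne2$ these two spaces are not isomorphic. We deduce, for $p\neq2$, that an $L^p$-space is Lipschitz homeomorphic to a given nonseparable $L^p$-space of a $\sigma$-finite measure if and only if both have the same density character and contain the same Hilbert spaces. In the opposite direction, two arbitrary Banach spaces are isomorphic as soon as a bi-Lipschitz bijection between open subsets, and its inverse, are compactly lipschitzian at corresponding points.

## Introduction.

In [16] THIBAULT attached linear operators to a nonsmooth vector-valued mapping by using only the compactness of its difference quotients. His method needs neither separability nor a point of differentiability, and his main examples of range spaces are $\ell^p$ and $L^p(\mu)$. A basic test for such a linearization is whether it retains invertibility: does a compactly lipschitzian bi-Lipschitz bijection produce a linear isomorphism?

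Without compactness this is the Lipschitz isomorphism problem (see [2], [3], [6]). Nonseparable counterexamples are due to AHARONI and LINDENSTRAUSS [1] and to GODEFROY and KALTON [5]. Separable ones were given recently in a preprint of OPENAI [12] and by TANAKA [15]. The spaces in these examples are not reflexive. On the positive side, HEINRICH and MANKIEWICZ [7] proved that for $1<p<\infty$ every Banach space Lipschitz homeomorphic to $L^p[0,1]$ is isomorphic to it.

We show that this rigidity fails for *every* nonseparable $L^p$-space of a $\sigma$-finite measure, $1\le p<\infty$, $p\ne2$. We also find all the $L^p$-spaces which are Lipschitz homeomorphic to such a space. In the basic example the homeomorphism is even Gâteaux differentiable everywhere, with a pointwise continuous derivative.

Section 1 contains the positive results. Compactness in both directions suffices in all Banach spaces. Compactness in one direction suffices when the domain is separable and has the Radon–Nikodým property.

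In § 2 we construct a homeomorphism which exchanges the large coordinates of a vector of $\ell^p(\Gamma)$ with certain coefficients of a function. Infinitely many such exchanges are composed in § 3 to give the main theorem (3.1). The classification (4.3) is the subject of § 4.

Several earlier ideas are used. The absorption of a space by an infinite sum of spaces which resemble it more and more closely goes back to RIBE [13], for uniform homeomorphisms. Operators varying slowly with the logarithm of a norm were used by IVES and PREISS [8] to obtain a bi-Lipschitz bijection with a nonsurjective derivative at one point. Our three-valued random variables are those of ROSENTHAL [14].

All spaces are real and direct sums are $\ell^p$-sums. We write $1/p+1/p'=1$, and $X\sim Y$ means that there is a bi-Lipschitz bijection of $X$ onto $Y$.

## 1. – Linearization of compactly Lipschitzian homeomorphisms.

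In this section $E$ and $F$ are Banach spaces and $q_f(t,x;v)=t^{-1}[f(x+tv)-f(x)]$.

**1.1. DEFINITIONS.**

1) Following [16], $f$ is *compactly lipschitzian* at $\bar x$ if for each $v$ there is a compact set $K(v)$ whose distance from $q_f(t,x;v)$ tends to $0$ as $t\downarrow0$ and $x\to\bar x$. The set $D_f(\bar x;v)$ of cluster points of these quotients is then compact.

2) A locally Lipschitz mapping will be called *smooth* if it has a Gâteaux derivative $Df(x)$ at every point and $x\mapsto Df(x)v$ is continuous for every $v$.

A smooth mapping is compactly lipschitzian, with $K(v)=\{Df(\bar x)v\}$, because $q_f(t,x;v)=\int_0^1Df(x+stv)v\,ds$. Compositions of smooth mappings are smooth and obey the chain rule.

**1.2. LEMMA.** – *Let $f:E\to F$ be a smooth bi-Lipschitz bijection. If every $Df(x)$ is onto, then $f^{-1}$ is smooth.*

PROOF. – The operators $Df(x)^{-1}$ exist and are uniformly bounded. We have $f(x+tDf(x)^{-1}w)=f(x)+tw+o(t)$. As $f^{-1}$ is Lipschitz, its derivative at $f(x)$ is $Df(x)^{-1}$. Continuity follows from the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. □

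We shall use the theorem of Aronszajn, Christensen and Mankiewicz ([3], Theorem 6.42): a Lipschitz mapping of a separable Banach space into a space with the Radon–Nikodým property has a point of Gâteaux differentiability.

**1.3. THEOREM.** – *Let $f$ be a bi-Lipschitz bijection between open subsets of $E$ and $F$, with inverse $g$. Suppose that $f$ is compactly lipschitzian at $\bar x$ and $g$ at $f(\bar x)$. Then there is an isomorphism $A$ of $E$ onto $F$ such that $Av\in D_f(\bar x;v)$ for all $v$.*

PROOF. – Assume $\bar x=0$ and $f(0)=0$. Along an ultrafilter converging to $0^+$, the limits $f_0(v)=\lim t^{-1}f(tv)$ and $g_0(w)=\lim t^{-1}g(tw)$ exist in norm. They are mutually inverse Lipschitz mappings. For all $x$ and all $s>0$,
$$q_{f_0}(s,x;v)=\lim q_f(ts,tx;v)\in D_f(0;v),$$
and similarly for $g_0$.

Any finite subsets of $E$ and $F$ lie in separable closed subspaces $E_0,F_0$ with $f_0(E_0)=F_0$. To obtain them, apply $f_0$ and $g_0$ alternately and take closed spans. Let $T:F_0\to\ell^2$ be an injective bounded operator, and let $x\in E_0$ be a point of Gâteaux differentiability of $Tf_0|_{E_0}$. Since $T$ is a homeomorphism on compact sets, $q_{f_0}(s,x;v)$ converges as $s\downarrow0$ for every $v\in E_0$. Its limit $A_0v$ defines a linear embedding, and $A_0v\in D_f(0;v)$.

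Let $w\in F_0$ and put $v_s=q_{g_0}(s,f_0(x);w)$. Then $f_0(x+sv_s)=f_0(x)+sw$. Hence any cluster point $v$ of $(v_s)$ satisfies $A_0v=w$. Thus $A_0$ maps $E_0$ onto $F_0$ and $A_0^{-1}w\in D_g(0;w)$.

Now let the finite sets increase along an ultrafilter. By compactness, $A_0$ and $A_0^{-1}$ converge pointwise in norm to bounded operators $A$ and $B$. Their norms being uniformly bounded, we obtain $AB=I$ and $BA=I$. □

**1.4. PROPOSITION.** – *Let $E$ be separable with the Radon–Nikodým property. If a bi-Lipschitz bijection $f:E\to F$ is compactly lipschitzian at every point, then $E$ and $F$ are isomorphic.*

PROOF. – At some point $f(x)$ the inverse has a Gâteaux derivative $B$, which is a linear embedding. As above, any cluster point $w$ of $q_f(s,x;v)$ satisfies $Bw=v$. □

We shall see that separability cannot be omitted.

## 2. – An exchange mapping.

Let $\Gamma$ be infinite and let $P$ be the usual product probability on $\Omega=\{0,1\}^\Gamma$. Put
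$$\ell=\ell^p(\Gamma),\qquad Y=L^p(\Omega),\qquad X=\ell\oplus Y.$$
Points of $X$ are written $x=(c,y)$ and increments $h=(u,v)$. We use two auxiliary norms,
$$|h|_0=\|(u,v/4)\|,\qquad |h|_1=\|(u,4v)\|.$$
They agree on $\ell$. This will allow the following estimate to be iterated.

**2.1. PROPOSITION.** – *For every $\delta>0$ and every integer $k\ge1$ there is a bijection $\Phi$ of $X$, with $\Phi(0)=0$ and with $\Phi$ and $\Phi^{-1}$ smooth, such that:*

i) *$|\Phi^{\pm1}(x)-\Phi^{\pm1}(x')|_0\le(1+\delta)|x-x'|_1$ for all $x,x'$;*

ii) *at each point, $\Phi$ changes only finitely many coordinates of $c$;*

iii) *if $\|c\|\le k$ and $\Phi(c,0)=(c',y')$, then $\operatorname{supp}c'\subset\operatorname{supp}c$ and $\|c'\|_\infty\le1/k$.*

The proof occupies the rest of this section. The letter $C$ denotes constants depending only on $p$, and $O(\varepsilon)$ denotes a vector of norm at most $C\varepsilon\|h\|$.

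**2.2. NOTATION.** – The parameters are chosen in the following order.

1) A small $\varepsilon\in\,]0,1[$, depending on $p$ and $\delta$.

2) A number $\tau>0$ such that $t_0:=360\,\tau(k+1)^2e^{1/\varepsilon}\le1/(4k)$. We put $\Lambda=\tau^{-2}$.

3) An integer $n>(2\Lambda/\tau)^p$. We put $N=2n$ and $\theta=\varepsilon\tau/(\Lambda N)$.

4) A number $M\ge6\Lambda/\theta$.

5) A number $\eta=2^{-j}$, as small as the proof of 2.3 requires. We put $H=M\eta^{-1/p}$.

Using disjoint finite blocks of coordinates, choose independent variables $\xi_\gamma$ ($\gamma\in\Gamma$) on $\Omega$. Each takes the values $1$ and $-1$ with probability $\eta/2$ each, and vanishes otherwise. Put $B_\gamma=\{\xi_\gamma\ne0\}$. For finite $S\subset\Gamma$, let $O_S$ be the set of points lying in at least two of the sets $B_\gamma$, $\gamma\in S$. Then
$$P(O_S)\le|S|^2\eta^2.\tag{1}$$
With $\sigma(t)=H\tanh(t/H)$, define
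$$Js=\eta^{-1/p}\sum_\gamma s_\gamma\xi_\gamma\quad(s\text{ finitely supported}),\qquad q_\gamma(y)=\eta^{-1/p'}\int\xi_\gamma\,\sigma(y)\,dP.$$
We have $|\sigma(t)|\le\min(|t|,H)$ and $0\le1-\sigma'(t)\le\min(1,|t|/H)$. By Hölder's inequality and dominated convergence, each $q_\gamma$ is $1$-Lipschitz and smooth. The set
$$S(x)=\{\gamma:|c_\gamma|\ge\tau\ \text{ or }\ |q_\gamma(y)|\ge\tau\}$$
is finite, by Bessel's inequality applied to the bounded function $\sigma(y)$.

When $p=1$, an increment concentrated on an intersection of many sets $B_\gamma$ changes many $q_\gamma$ at once. We therefore remove the relevant intersections. Fix $C^1$ functions $\chi,\omega:\mathbb R\to[0,1]$ such that $\chi=0$ on $]-\infty,3]$, $\chi=1$ on $[4,\infty[$, $\omega=1$ on $]-\infty,1]$ and $\omega=0$ on $[2,\infty[$. Put
$$\psi_\gamma(x)=\chi\Big(\frac{c_\gamma^2+q_\gamma(y)^2}{\tau^2}\Big),\qquad w_x=\omega\Big(\sum_\gamma\psi_\gamma(x)1_{B_\gamma}\Big),$$
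$$Q_\gamma(x)=\eta^{-1/p'}\int\xi_\gamma\,w_x\,\sigma(y)\,dP.$$
If $\|x'-x\|<\tau/10$, then $\psi_\gamma(x')=0$ for $\gamma\notin S(x)$, and so $w_{x'}=1$ outside $O_{S(x)}$. In particular each $Q_\gamma$ is smooth. Also $|Q_\gamma(x)|\le\|y\|$.

We next need a smooth substitute for the norm. Let $\varphi\ge0$ be an even $C^1$ function vanishing on $[-\tau/4,\tau/4]$, with $|\varphi'|\le1$ and $\varphi(t)\ge|t|-\tau/2$. The function
$$\rho(x)=\Big(\sum_\gamma\varphi(c_\gamma)^p+\int(1+y^2)^{p/2}dP\Big)^{1/p}$$
is smooth and $1$-Lipschitz, and $\rho(x)\ge\max(1,\|y\|)$. Finally put
$$m_\gamma(x)=\big(\tau^2+c_\gamma^2+Q_\gamma(x)^2\big)^{1/2},\qquad A(x)=\{\gamma:m_\gamma(x)\ge9\tau\}.$$

**2.3. LEMMA.** – *If $\eta$ is small enough, the following hold whenever $\rho(x)<\Lambda$ and $s$ has at most $N$ nonzero coordinates. Here $A=A(x)$.*

a) *$|S(x)|\le N$ and $\|Js\|\le2\|s\|$.*

b) *$|Q_\gamma(x)-q_\gamma(y)|\le\tau$ for all $\gamma$. Moreover $A\subset S(x)$, and*
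$$\|1_AQ(x)\|\le\|y\|,\qquad\|1_Ac\|\le2\|\varphi(c)\|+\|y\|/8.$$

c) *If $\|s\|\le\Lambda$, then $|q_\gamma(y+Js)-q_\gamma(y)-s_\gamma|\le\tau$ for all $\gamma$.*

d) *There is a linear operator $T_x:Y\to\ell$ of norm at most $1$, depending only on $x$, such that*
$$\|1_A\,DQ(x)h-T_xv\|\le\varepsilon\|h\|,\qquad\|T_xJs-1_As\|\le\varepsilon\|s\|.$$

PROOF. – a) Fewer than $n$ indices satisfy $|c_\gamma|\ge\tau$, since then $\varphi(c_\gamma)\ge\tau/2$. Suppose that $|q_\gamma(y)|\ge\tau$ on a set $S$ of $n$ indices. By (1), the set $O_S$ contributes at most $Mn^2\eta\le\tau/2$ to each $q_\gamma(y)$. Hölder's inequality then gives $\|y1_{B_\gamma\setminus O_S}\|\ge\tau/2$ for $\gamma\in S$. These sets are disjoint, so $n(\tau/2)^p\le\Lambda^p$, a contradiction.

Separating the overlaps in the same way gives
$$\|Js\|\le\|s\|+N(N^2\eta)^{1/p}\|s\|\le2\|s\|.$$

b) By (1), $|Q_\gamma-q_\gamma|\le MN^2\eta\le\tau$. Hence $\psi_\gamma(x)=1$ for $\gamma\in A$. It follows that $A\subset S(x)$ and that

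$$\text{the sets } B_\gamma\cap\{w_x>0\},\ \gamma\in A,\text{ are pairwise disjoint.}\tag{2}$$

With Hölder's inequality this gives $\|1_AQ(x)\|\le\|y\|$. For $\gamma\in A$, either $|c_\gamma|\ge\tau$, and then $|c_\gamma|\le2\varphi(c_\gamma)$, or $|Q_\gamma|\ge8\tau\ge8|c_\gamma|$. This proves the last inequality.

c) Let $\|z\|\le3\Lambda$. Then
$$Dq_\gamma(z)Js=\sum_\lambda s_\lambda\,\eta^{-1}\!\int\xi_\gamma\xi_\lambda\,\sigma'(z)\,dP.$$
For $\lambda\ne\gamma$, the coefficient of $s_\lambda$ has modulus at most $\eta$. The coefficient of $s_\gamma$ differs from $1$ by at most $(\eta H)^{-1}\int_{B_\gamma}|z|\le\|z\|/M$. Thus
$$|Dq_\gamma(z)Js-s_\gamma|\le(\theta/2+N\eta)\|s\|.\tag{3}$$
It remains to integrate along the segment from $y$ to $y+Js$ and to use $\theta\Lambda\le\tau$.

d) Put $(T_xv)_\gamma=\eta^{-1/p'}\int\xi_\gamma w_x\sigma'(y)v\,dP$ for $\gamma\in A$, and $(T_xv)_\gamma=0$ otherwise. By (2), $\|T_x\|\le1$.

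The remaining term of $DQ_\gamma(x)h$ comes from the derivative of $w_x$. This derivative is supported in $O_{S(x)}$ and bounded by $CN\tau^{-1}\|h\|$. Therefore
$$\|1_ADQ(x)h-T_xv\|\le CMN^4\eta\,\tau^{-1}\|h\|\le\varepsilon\|h\|.$$
For $\gamma\in A$ we also have $|(T_xJs)_\gamma-Dq_\gamma(y)Js|\le N^3\eta\|s\|$. With (3), and $\eta$ small, this gives $\|T_xJs-1_As\|\le N\theta\|s\|\le\varepsilon\|s\|$. □

Fix $C^1$ functions $a,b:\mathbb R\to[0,1]$, equal to $0$ on $]-\infty,0]$ and to $1$ on $[1,\infty[$. If $p>1$ we require $b=a^{p-1}$, which is possible when $a$ is flat enough at its zeros. If $p=1$ we require $b=1$ wherever $a>0$. In both cases, for $s,z\ge0$,
$$ab=a^p,\qquad\big((1-ab)s+bz\big)^p\le(1-a^p)s^p+z^p.\tag{4}$$
For $p=1$ this is clear. For $p>1$ and $a>0$ it follows from convexity, on writing $bz=a^p(z/a)$.

We now define two shears, products of sequences being taken coordinatewise:
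$$r_\gamma(x)=\varepsilon\log\frac{m_\gamma(x)}{10\tau\rho(x)^2},$$
$$U(x)=\big(c-b(r(x))Q(x),\ y\big),\qquad V(x)=\big(c,\ y+J(a(r(x))c)\big).$$
Note that $r_\gamma(x)<0$ for $\gamma\notin A(x)$. Since $m_\gamma\le4\rho$, both shears are the identity on the open set $\{\rho>1/(2\tau)\}$.

**2.4. LEMMA.** – *Let $\varepsilon$ be small enough.*

a) *$U$ and $V$ are bi-Lipschitz bijections of $X$, smooth together with their inverses. Where $\rho<\Lambda$,*
$$DU(x)h=(u-b(r(x))T_xv,\ v)+O(\varepsilon),$$
$$DV(x)h=(u,\ v+J(a(r(x))u))+O(\varepsilon).$$

b) *Let $\rho(x)\le2/\tau$. Then $\rho(Ux)\le2\rho(x)$ and $\rho(Vx)\le6\rho(x)$. If $x'$ is $Ux$ or $Vx$, then $|r_\gamma(x')-r_\gamma(x)|\le C\varepsilon$ for all $\gamma$.*

PROOF. – a) Near a point $x$ with $\rho(x)<\Lambda$, only the finitely many indices of $S(x)$ contribute, by 2.3 b). So $U$ and $V$ are smooth. We have
$$|Dr_\gamma(x)h|\le\varepsilon\Big(\frac{|u_\gamma|+|DQ_\gamma(x)h|}{m_\gamma(x)}+\frac{2\|h\|}{\rho(x)}\Big).$$
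Both $|c_\gamma|$ and $|Q_\gamma|$ are at most $m_\gamma$. By 2.3, the norms of $1_Ac$ and $1_AQ$ are at most $3\rho$, and $\|1_ADQ\,h\|\le2\|h\|$. Hence $a'(r)(Dr\,h)c$ and $b'(r)(Dr\,h)Q$ are $O(\varepsilon)$. With 2.3 a) and d) this gives the two formulas.

The derivatives are thus bounded and, for small $\varepsilon$, invertible. Moreover $c\mapsto b(r)Q$ is a $\frac12$-contraction for fixed $y$, and $y\mapsto J(a(r)c)$ is a $\frac12$-contraction for fixed $c$. So $U$ and $V$ are bijective with Lipschitz inverses, and Lemma 1.2 applies.

b) The shear $U$ moves $x$ by at most $\|y\|$ and does not change $y$. So it changes $\rho$ by a factor of at most $2$. The shear $V$ moves $x$ by at most $4\|\varphi(c)\|+\|y\|/4$ and does not change $c$. So $\rho(Vx)\le6\rho(x)$ and $\rho(x)\le7\rho(Vx)$. In particular $\rho(x')<\Lambda$.

By 2.3 b), $U$ changes $c_\gamma$ by at most $|Q_\gamma|$ and $Q_\gamma$ by at most $2\tau$. By 2.3 b) and c), $V$ changes $Q_\gamma$ by at most $|c_\gamma|+3\tau$. In either case $C^{-1}\le m_\gamma(x')/m_\gamma(x)\le C$, and the assertion follows. □

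PROOF OF PROPOSITION 2.1. – Put $\Phi=U\circ V\circ U$. Smoothness, the equality $\Phi(0)=0$ and ii) are clear.

i) It suffices to estimate $D\Phi(x)^{\pm1}$. If $\rho(x)>1/\tau$ this operator is the identity. Otherwise put $x^0=x$, $x^1=Ux^0$, $x^2=Vx^1$ and $T_i=T_{x^i}$. Write $a,b$ for the sequences $a(r(x^1))$, $b(r(x^1))$.

By 2.4 b), the sequences $b(r(x^0))$ and $b(r(x^2))$ are uniformly within $C\varepsilon$ of $b$. For $i=0,2$, the sequence $b(r(x^i))$ is supported in $A(x^i)$. By 2.3 d), the operator $u\mapsto b(r(x^i))T_iJ(au)$ is therefore within $C\varepsilon$ of multiplication by $ab$. Multiplying the three derivatives, we obtain $D\Phi(x)h=(u',v')+O(\varepsilon)$, where
$$u'=(1-ab)(u-bT_0v)-bT_2v,\qquad v'=v+J\big(a(u-bT_0v)\big).$$
Inverting the three factors gives the same expression for $D\Phi(x)^{-1}$, with $a,b$ replaced by $-a,-b$ and with $T_0,T_2$ interchanged.

In both cases $|u'|\le(1-ab)|u|+bz$, where $z=|T_0v|+|T_2v|$ has norm at most $2\|v\|$. By (4),
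$$\|u'\|^p+\|au\|^p\le\|u\|^p+2^p\|v\|^p.$$
Also $\|v'\|\le2\|au\|+3\|v\|$, whence by convexity
$$4^{-p}\|v'\|^p\le\|au\|^p+(3/2)^p\|v\|^p.$$
Adding, we get $|(u',v')|_0\le|h|_1$. So $|D\Phi(x)^{\pm1}h|_0\le(1+C\varepsilon)|h|_1$, and we take $C\varepsilon\le\delta$.

iii) Let $x=(c,0)$ with $\|c\|\le k$. Then $\rho(x)\le k+1$ and $Q(x)=0$. Hence $x^1=x$ and $x^2=(c,Js)$ with $s=a(r(x))c$. We have $\rho(x^2)\le6(k+1)$, and by 2.3,
$$|Q_\gamma(x^2)-s_\gamma|\le2\tau.$$
If $c_\gamma=0$, then $\gamma\notin A(x^2)$ and so $c'_\gamma=0$. If $|c_\gamma|\ge t_0$, then $r_\gamma\ge1$ at both $x^1$ and $x^2$. In that case $s_\gamma=c_\gamma$ and $|c'_\gamma|=|c_\gamma-Q_\gamma(x^2)|\le2\tau$. In the remaining case $|c'_\gamma|\le2t_0+2\tau\le1/k$. □

## 3. – A smooth homeomorphism between nonisomorphic $L^p$-spaces.

**3.1. THEOREM.** – *Let $1\le p<\infty$ and let $\Gamma$ be infinite. There is a smooth bijection*
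$$G:L^p(\{0,1\}^\Gamma)\longrightarrow\ell^p(\Gamma)\oplus L^p(\{0,1\}^\Gamma)$$
*such that $G(0)=0$ and both $G$ and $G^{-1}$ are $32$-Lipschitz. If $\Gamma$ is uncountable and $p\ne2$, the two spaces are not isomorphic.*

The last assertion follows from a known fact (compare ENFLO and ROSENTHAL [4]), whose short proof we include.

**3.2. LEMMA.** – *Let $\nu$ be a probability, $\Gamma$ an uncountable set and $p\ne2$. Then $\ell^p(\Gamma)$ is not isomorphic to a complemented subspace of $L^p(\nu)$.*

PROOF. – Let $T$ be an operator from $\ell^q(\Gamma)$, $2<q\le\infty$, into a Hilbert space. If $\|Te_\gamma\|\ge s$ for $n$ indices, averaging over signs gives $s\sqrt n\le\|T\|n^{1/q}$. So $Te_\gamma=0$ for all but countably many $\gamma$.

For $p>2$, the inclusion $L^p(\nu)\to L^2(\nu)$ is injective. Hence no operator $\ell^p(\Gamma)\to L^p(\nu)$ is injective. For $p<2$, passing to adjoints shows that every operator $L^2(\nu)\to\ell^p(\Gamma)$ has separable range. Since $L^2(\nu)$ is dense in $L^p(\nu)$, no operator maps $L^p(\nu)$ onto $\ell^p(\Gamma)$. □

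PROOF OF THEOREM 3.1. – Splitting $\Omega$, up to a null set, into cylinders of measure $2^{-k}$ shows that $Y$ is isometric to $Z=\ell^p(\mathbb N;Y)$. We construct $G^{-1}$ as a mapping $F:\ell\oplus Z\to Z$.

1) Choose $\delta_k>0$ with $\prod_{k\ge1}(1+\delta_k)\le2$, and let $\Phi_k$ be given by 2.1 for $(\delta_k,k)$. Starting from $(c_0,y_1,y_2,\dots)$, define successively
$$(c_k,z_k)=\Phi_k(c_{k-1},y_k),$$
and put $F(c_0,y)=(z_k)_{k\ge1}$. Let $\Delta$ denote the difference between the values attached to two starting points. Iterating 2.1 i), forwards and then backwards, gives for every $n$
$$\|\Delta c_n\|^p+4^{-p}\sum_{k\le n}\|\Delta z_k\|^p\le2^p\Big(\|\Delta c_0\|^p+4^p\sum_{k\le n}\|\Delta y_k\|^p\Big),\tag{5}$$
$$\|\Delta c_0\|^p+4^{-p}\sum_{k\le n}\|\Delta y_k\|^p\le2^p\Big(\|\Delta c_n\|^p+4^p\sum_{k\le n}\|\Delta z_k\|^p\Big).\tag{6}$$
By (5), $F$ takes its values in $Z$ and is $32$-Lipschitz. Each $c_n$ is an $8$-Lipschitz function of $(c_0,y)$.

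2) We claim that $c_n\to0$. By the last sentence it is enough to check this on a dense set. So suppose that $c_0$ is finitely supported and that $y_k=0$ for $k>m$. By 2.1 ii), every $c_n$ is finitely supported. The sequence $(c_n)$ is bounded, so 2.1 iii) applies for all large $n$. From then on the supports do not increase and $\|c_n\|_\infty\le1/n$. This proves the claim.

Letting $n\to\infty$ in (6), we obtain $\|\Delta(c_0,y)\|\le32\|\Delta z\|$. So $F$ is injective and has closed range.

3) Let $z_k=0$ for $k>m$. Put $c_m=0$ and $y_k=0$ for $k>m$, and solve $(c_{k-1},y_k)=\Phi_k^{-1}(c_k,z_k)$ for $k=m,\dots,1$. This gives a preimage of $z$. The range of $F$ is thus dense, and $F$ is onto. Put $G=F^{-1}$.

4) By this recursion, $c_n$ and $(y_k)_{k>n}$ depend only on $(z_k)_{k>n}$ when $z$ is finitely supported. By continuity the same is true for all $z$. On the other hand $(c_0,y_1,\dots,y_n)$ is a smooth function of $(c_n,z_1,\dots,z_n)$.

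Hence, for $v$ supported on the first $n$ coordinates, the derivative $DG(z)v$ exists, is linear in $v$ and is continuous in $z$. Such vectors $v$ are dense and $G$ is Lipschitz, so $G$ is smooth. □

REMARKS. – Let $\Gamma$ be uncountable and $p\ne2$.

1) At every point, the subdifferential of $G$ in the sense of [16] is the single operator $DG(z)$. This operator is never onto.

2) By Theorem 1.3, $G^{-1}$ is compactly lipschitzian at no point. For $p>1$ it is compactly lipschitzian everywhere with respect to the weak topology of its range ([16], Proposition 1.4). So weak compactness does not suffice in 1.3, even in uniformly convex spaces.

## 4. – Lipschitz classification.

Write $L(\kappa)=L^p(\{0,1\}^\kappa)$, so that $L(0)=\mathbb R$. By Maharam's theorem ([11]; [10], Chapter 5), every space $L^p(\mu)$ is isometric to a sum $\bigoplus_{i\in I}L(\kappa_i)$, where each cardinal $\kappa_i$ is zero or infinite. We call the $\kappa_i$ its *types*. In the nonseparable case the density character is $\max(|I|,\sup\kappa_i)$. If $\mu$ is $\sigma$-finite, then $I$ is countable.

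**4.1. PROPOSITION.** – *Let $\kappa$ be infinite and let $Z=\bigoplus_{i\in I}L(\kappa_i)$, with $|I|\le\kappa$ and all $\kappa_i\le\kappa$. Then $L(\kappa)\oplus Z\sim L(\kappa)$. The homeomorphism fixes $0$, and its two Lipschitz constants have an absolute bound.*

PROOF. – Take $\Gamma=\kappa$ in 3.1 and apply $G$ pointwise to the functions of the Bochner space $L^p(\Omega;Y)$. This space is isometric to $L(\kappa)$, while $L^p(\Omega;\ell\oplus Y)$ is isometric to $W=\ell^p(\kappa;L(\kappa))$. Hence $L(\kappa)\sim W$.

Conditional expectations show that $Z$ is isometric to a $1$-complemented subspace of $W$. Since $W$ is isometric to $\ell^p(\mathbb N;W)$, Pełczyński's decomposition method gives an isomorphism $W\oplus Z\cong W$ with absolute constants. Therefore $L(\kappa)\oplus Z\sim W\oplus Z\cong W\sim L(\kappa)$. □

The converse rests on the next proposition. Its proof adapts Enflo's midpoint argument (see [3], Chapter 10) and an argument of KALTON and RANDRIANARIVONY [9] to uncountable cardinals.

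**4.2. PROPOSITION.** – *Let $p\ne2$, let $\kappa$ be uncountable and let $X=\bigoplus_{i\in I}L(\kappa_i)$. The following are equivalent:*

i) *some $\kappa_i$ is at least $\kappa$;*

ii) *$\ell^2(\kappa)$ embeds linearly in $X$;*

iii) *$\ell^2(\kappa)$ has a bi-Lipschitz embedding in $X$.*

PROOF. – Khintchine's inequalities show that i) implies ii), and ii) trivially implies iii). Suppose that all $\kappa_i<\kappa$. Let $f:\ell^2(\kappa)\to X$ satisfy $\|f(x)-f(x')\|\ge\|x-x'\|$ and have best Lipschitz constant $L$. For finite $S\subset I$ let $P_S$ be the projection onto the corresponding summands. Its range has density less than $\kappa$. So among any $\kappa$ vectors of this range there are two as close as we wish.

*Case $p<2$.* Let $0<\delta<1/4$. After rescaling $f$, choose $x$ and a unit vector $h$ such that $d=\frac12[f(x+h)-f(x-h)]$ has norm greater than $L(1-\delta)$. Choose $S$ with $\|P_Sd\|\ge L(1-\delta)$. For the $\kappa$ basis vectors $e_\gamma$ orthogonal to $h$, put
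$$z_\gamma=f(x+\sqrt\delta\,e_\gamma)-\tfrac12[f(x+h)+f(x-h)].$$
Then $\|z_\gamma\pm d\|\le L(1+\delta)$. Averaging the $p$-th powers over the sign and using convexity, we get
$$\|P_Sd\|^p+\|z_\gamma-P_Sz_\gamma\|^p\le L^p(1+\delta)^p.$$
So $\|z_\gamma-P_Sz_\gamma\|\le L(5\delta)^{1/p}$. Two of the vectors $P_Sz_\gamma$ are within $\delta$ of each other. Hence $\sqrt{2\delta}\le\delta+2L(5\delta)^{1/p}$, which is false for small $\delta$.

*Case $p>2$.* For $s=(\gamma_1,\dots,\gamma_n)$ put $f_s=f(e_{\gamma_1}+\dots+e_{\gamma_n})$. Let $g_n(s)\in\ell^p(I)$ be the family of the norms of the components of $f_s$. Take an ultrafilter on $\kappa$ all of whose members have cardinality $\kappa$. Define $g_{j-1}$, for $j=n,\dots,1$, as the weak limit of $g_j$ in its last variable.

Changing one variable changes each $g_j$ by at most $2L$, so $\|g_j-g_{j-1}\|\le2L$. For a bounded family $(h)$ which tends weakly to $0$ in $\ell^p(I)$ we have $\lim\|g+h\|^p=\|g\|^p+\lim\|h\|^p$. Consequently
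$$\lim_{\gamma_1}\cdots\lim_{\gamma_n}\|g_n(s)-g_0\|^p\le n(2L)^p.$$
Choose a finite set $S$ outside which $g_0$ has norm at most $1$. Then there are tuples $s$ of distinct indices, avoiding any prescribed set of cardinality less than $\kappa$, such that
$$\|f_s-P_Sf_s\|\le2Ln^{1/p}+2.$$
By transfinite induction there are $\kappa$ pairwise disjoint tuples of this kind. For two of them the vectors $P_Sf_s$ are within $1$ of each other. Thus $\sqrt{2n}\le4Ln^{1/p}+5$, which is false for large $n$. □

We shall say that two Banach spaces *contain the same Hilbert spaces* if each $\ell^2(\kappa)$ which embeds linearly in one of them embeds linearly in the other.

**4.3. THEOREM.** – *Let $1\le p<\infty$, $p\ne2$. Let $X$ be a nonseparable $L^p$-space whose density character is the supremum of its types; this holds in particular if the measure is $\sigma$-finite. An arbitrary space $X'=L^p(\mu)$ satisfies $X'\sim X$ if and only if $X$ and $X'$ have the same density character and contain the same Hilbert spaces.*

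PROOF. – Let $\kappa$ be the density character of $X$. Some type of $X$ is uncountable, so $X$ contains $\ell^2(\omega_1)$. Necessity now follows from 4.2.

Conversely, write $X=\bigoplus_jL(\kappa_j)$ and $X'=\bigoplus_{i\in I}L(\kappa'_i)$, where we may regard $I$ as a set of ordinals less than $\kappa$. By 4.2, each type of either space is at most some type of the other. In particular $\sup\kappa_i'=\kappa$.

For $i\in I$ choose $j(i)$ such that $\kappa_{j(i)}$ is infinite, greater than the ordinal $i$, and at least $\kappa_i'$. Put $Z_j=\bigoplus_{j(i)=j}L(\kappa'_i)$. This sum has at most $\kappa_j$ terms, each of type at most $\kappa_j$. By 4.1, $L(\kappa_j)\oplus Z_j\sim L(\kappa_j)$, with uniform constants and with $0$ fixed. Summing over $j$ gives $X\oplus X'\sim X$. By symmetry $X\oplus X'\sim X'$. □

**4.4. COROLLARY.** – *Let $1\le p<\infty$, $p\ne2$, and let $\nu$ be a $\sigma$-finite measure with $L^p(\nu)$ nonseparable. Then $L^p(\nu)$ and $L^p(\nu)\oplus\ell^p(\omega_1)$ are Lipschitz homeomorphic and not isomorphic.*

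PROOF. – Apply 4.2, 4.3 and 3.2, after replacing $\nu$ by an equivalent probability. □

REMARK. – Theorem 4.3 does not compare two spaces whose density characters both exceed the suprema of their types. For instance, we do not decide whether $\ell^p(\omega_1;L^p[0,1])\sim\ell^p(\omega_1)\oplus L^p[0,1]$. Nor do we settle the Lipschitz isomorphism problem for separable reflexive spaces. By Proposition 1.4, a counterexample there could not be compactly lipschitzian.
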